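# A CONVERSE OF THE DUALITY THEOREM FOR MATRIX PROGRAMS AND GAMES

Claude

*Autonomous unpublished manuscript*

In the "matrix" problem of Gale, Kuhn, and Tucker [1951] the unknown is a matrix $D$. A solution is certified by quantities $y$, which enter through $Dy$, and prices $v$, which enter through $D'v$. As a result, the boundary of the set of feasible matrices has normals $vy'$ of rank one. For a zero-sum game the same fact says that the marginal worth of a payoff is the product of two probabilities.

We show that this property alone gives back the programming problem. Let $K$ be a nonempty, proper, closed set of matrices that is preserved when elements are lowered. Suppose that every matrix can be carried to a nearest boundary point of $K$ by a change of rank at most one. Then, unless membership in $K$ depends only on one fixed average of the rows or of the columns, $K$ or its transpose is the feasible set of the matrix problem for a unique closed *convex* technology (Theorem 3). No convexity, smoothness, or optimizing behavior is assumed. We also determine when the technology is that of a finite linear program (Theorem 4).

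For games, the result says that independent randomization forces the minimax principle. A monotone, translation-equivariant valuation of payoff tables, all of whose upper and lower gradients are product distributions, can have at most two players who respond to the payoffs. If it has two, it is the minimax value of the table plus a fixed saddle function (Theorems 3 and 7).

## 1. Notation and Preliminary Lemmas

Matrices are real, with $p$ rows and $q$ columns, and distances between them are Euclidean. A prime marks a transpose, and inequalities hold element by element. The vectors $h\in\mathbb R^p$ and $j\in\mathbb R^q$ consist of 1's, and $J=hj'$. The sets of probability vectors in $\mathbb R^p$ and $\mathbb R^q$ are $P$ and $Q$. The letters $a,b,d,m,s,t$ stand for scalars.

A *valuation* is a real function $F$ of matrices such that
$$F(D)\le F(X)\ \text{ if } D\le X,\qquad F(D+\lambda J)=F(D)+\lambda .$$
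It follows that $|F(D)-F(X)|\le\max|D_{ik}-X_{ik}|$. The *feasible set* of $F$ is $K=\{F\le0\}$, and its *frontier* is the boundary $S=\{F=0\}$ of $K$. Every nonempty, proper, closed set that is preserved when elements are lowered is the feasible set of exactly one valuation, namely $F(D)=\min\{\lambda: D-\lambda J\in K\}$.

A *marginal matrix* of $F$ at $D$ is the gradient at $D$ of a $C^2$ function $\psi$ such that $F-\psi$ has a local maximum or a local minimum at $D$. Its elements are nonnegative and sum to 1. We call $F$ *independent* if every marginal matrix has rank one, that is, equals $vy'$ with $v\in P$, $y\in Q$.

The column player is *passive* if $F(D)$ depends only on $Dy_0$ for some fixed $y_0\in Q$. The row player is passive if $F(D)$ depends only on $D'v_0$ for some fixed $v_0\in P$. A player who is not passive is *active*.

In the three lemmas below, $F$ is an independent valuation. Each lemma also holds with rows and columns exchanged. The use of test functions, and the penalty arguments in Lemmas 1 and 2, come from the theory of viscosity solutions of Crandall and Lions [1983].

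LEMMA 1: *Let $\Pi$ be an affine map from $\mathbb R^n$ to the matrices, with linear part $\Pi_0$. If $\psi$ is $C^2$ and $F\circ\Pi-\psi$ has a local extremum at $x_0$, then there are $v\in P$, $y\in Q$ such that $\nabla\psi(x_0)'x=v'(\Pi_0x)y$ for all $x$.*

PROOF: Suppose that $x_0$ gives a maximum over a closed ball centered at $x_0$; a minimum is treated alike. Let $(X_N,x_N)$ maximize
$$F(X)-\psi(x)-|x-x_0|^2-N|X-\Pi x|^2$$
over all $X$ and all $x$ in the ball. Then $2N(X_N-\Pi x_N)$ is a marginal matrix $v_Ny_N'$, so $X_N-\Pi x_N\to0$ as $N\to\infty$. Comparison with $(\Pi x_0,x_0)$ gives $|x_N-x_0|^2\le F(X_N)-F(\Pi x_N)\to0$. For large $N$ we may therefore differentiate in $x$, obtaining
$$[\nabla\psi(x_N)+2(x_N-x_0)]'x=v_N'(\Pi_0x)y_N\quad\text{for all }x .$$
A convergent subsequence of $(v_N,y_N)$ yields the result.

LEMMA 2: *For any $D$, $e\in\mathbb R^p$, and $r\in\mathbb R^q$, let*
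$$W(b,m)=F\big(D+e(bj+mr)'\big).$$
*Through every point of the plane there passes a continuous curve $b=\beta(m)$, $-\infty<m<\infty$, on which $W$ is constant.*

PROOF: Take $L>\max|r_k|$. If $W-\psi$ has a local extremum, Lemma 1 gives $\psi_b=v'e$ and $\psi_m=(v'e)(r'y)$ there, so $|\psi_m|\le L|\psi_b|$.

Move the given point to the origin, and let $m_1>0$. For positive $\varepsilon,\eta,N$ put
$$\psi=\frac{\varepsilon}{m+\eta}+N\Big[\max\big(0,\sqrt{b^2+\eta^2}-Lm-\eta\big)\Big]^3 .$$
This function has $|\psi_m|>L|\psi_b|$ everywhere. Since $W$ is Lipschitz, $W-\psi$ attains a maximum on the strip $-\eta<m\le m_1$, and it must do so on the edge $m=m_1$. Let $\varepsilon\to0$, then $N\to\infty$, then $\eta\to0$. We get
$$W(0,0)\le\max\{W(b,m_1):|b|\le Lm_1\}.$$
The same reasoning applies to $-W$ and to negative $m_1$. Hence, for each $m_1$, there is a $b$ with $|b|\le L|m_1|$ and $W(b,m_1)=W(0,0)$.

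Repeating this in small steps gives polygonal curves of slope at most $L$ in absolute value whose vertices lie on the level set. As the steps shrink, a subsequence converges locally uniformly to the required curve.

*Remark:* Curves that carry different values cannot meet, so they keep their order. In particular, say that a function *has a fall* if it is not nondecreasing. If $W(\cdot,m)$ has a fall for one $m$, it has a fall for every $m$.

LEMMA 3: *If $F(D+hr')$ is an affine function of $r$ for one matrix $D$, then the column player is passive.*

PROOF: We have $F(D+hr')=F(D)+y_0'r$, where $y_0\in Q$ because $F$ is a valuation. Say that a pair $(X,k)$ has a fall if $a\mapsto F(X+ahk')$ has one. By the remark, transposed, this property is unchanged when any matrix $xk'$ is added to $X$.

Suppose that $(X,k)$ has a fall and $y_0'k>0$. Choose $0<\eta<y_0'k$. Let $x\in\mathbb R^p$, and let $u$ be a coordinate vector of $\mathbb R^q$. The pair $(X+\eta^{-1}xk',k)$ has a fall, so there are $a$ and $\lambda>0$ for which
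$$F(Z+\lambda hk')<F(Z),\qquad Z=X+(\eta^{-1}x+ah)k' .$$
By monotonicity, $(Z,k-\eta u)$ has a fall. Subtracting $(\eta^{-1}x+ah)(k-\eta u)'$ from $Z$, we find that
$$\big(X+(x+\eta ah)u',\ k-\eta u\big)$$
has a fall. Perform this step once for each coordinate vector $u$, taking for $x$ the corresponding column of the original difference $D-X$. The result is a pair $(D+hr',k-\eta j)$ with a fall. This is impossible, since $y_0'(k-\eta j)>0$.

Thus no pair with $y_0'k>0$ has a fall. By continuity, applied to $k$ and $-k$, we have $F(X+ahk')=F(X)$ whenever $y_0'k=0$. Lemma 2 then gives $F(X+xk')=F(X)$ for all $x$. Such matrices $xk'$ span the matrices that annihilate $y_0$, and the lemma follows.

## 2. Convex Matrix Problems

A *technology* is a closed convex cone $T$ of pairs $(y,z)$, with inputs $y\ge0$ in $\mathbb R^q$ and outputs $z\in\mathbb R^p$, such that

- $(0,z)\in T$ for all $z\le0$;
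- $(0,h)\notin T$;
- $T$ contains a pair with $y\ne0$.

Its *dual* $T^*$ consists of the pairs $(v,w)$ such that $v'z\le w'y$ throughout $T$. Such pairs have $v\ge0$, and they stay in $T^*$ when $w$ is increased. A matrix with a given property is *weakly maximal* if no matrix with that property exceeds it in every element. *Weakly minimal* is defined correspondingly.

PROBLEM 1: *Find the weakly maximal matrices $D$ such that*
$$(y,Dy)\in T\quad\text{for some } y\in Q. \tag{1}$$

PROBLEM 2: *Find the weakly minimal matrices $D$ such that*
$$(v,D'v)\in T^*\quad\text{for some } v\in P. \tag{2}$$

We write $K(T)$ for the set of matrices that satisfy (1).

The technologies of Gale, Kuhn, and Tucker are the *linear* ones,
$$T=\{(y,z): y\ge0,\text{ and } Cx\ge z,\ Ax\le By\text{ for some }x\ge0\}. \tag{3}$$
Their existence conditions imply the three requirements above. By their Theorem 3, the solutions in their sense are the matrices that satisfy (1) and (2) with strictly positive $y$ and $v$. We admit zero components so as to obtain the whole frontier.

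The next theorem is essentially known. It belongs to the theory of convex processes and saddle functions in Rockafellar [1970, §§33–39], and we prove it in the form needed here. Put
$$\varphi(y,v)=\sup\{v'z:(y,z)\in T\}.$$
This function may take infinite values. It is concave in $y$ and convex in $v$.

THEOREM 1 (duality theorem): *For every technology $T$, the set $K(T)$ is the feasible set of a valuation $F$, and (2) holds if, and only if, $F(D)\ge0$. Hence the frontier $S$ is the solution set of both problems. Moreover,*
$$F(D)=\min_{y\in Q}\sup_{v\in P}\,[v'Dy-\varphi(y,v)]=\max_{v\in P}\inf_{y\in Q}\,[v'Dy-\varphi(y,v)], \tag{4}$$
*and $K(T)$ determines $T$.*

PROOF: The set $K(T)$ is closed, nonempty, and preserved when elements are lowered. If it contained $\lambda J$ for arbitrarily large $\lambda$, division by $\lambda$ would give $(0,h)\in T$. So it is proper, and it has a valuation $F$.

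Suppose that (2) holds. Some $y\in Q$ has $(y,Dy-F(D)h)\in T$. Therefore $v'Dy-F(D)\le v'Dy$, and $F(D)\ge0$.

Conversely, let $F(D)\ge0$ and $\varepsilon>0$. The compact convex set $\{(y,Dy+\varepsilon h):y\in Q\}$ misses $T$. So some $(v,w)\in T^*$ satisfies $v'(Dy+\varepsilon h)>w'y$ on $Q$. Here $v\neq0$, because $T$ contains a pair with $y\in Q$. Scaling so that $v\in P$, we get $(v,D'v+\varepsilon j)\in T^*$. Letting $\varepsilon\to0$ gives (2).

By separation, the supremum in (4) is at most $\lambda$ exactly when $(y,Dy-\lambda h)\in T$. This proves the first equality. A vector $v$ that satisfies (2) for $D-F(D)J$ makes the infimum in (4) at least $F(D)$, which proves the second.

Finally, we claim that for $y\in Q$,
$$(y,z)\in T\iff\text{every $D$ with $Dy=z$ lies in }K(T). \tag{5}$$
The forward implication is clear. If $(y,z)\notin T$, choose $(v,w)\in T^*$ with $v'z>w'y$. After adding a small multiple of a pair furnished by (2), and scaling, we may assume that $v\in P$. Put
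$$\varepsilon=v'z-w'y,\qquad D=zj'+hw'-(w'y)J.$$
Then $Dy=z$ and $(D-\varepsilon J)'v=w$, so $F(D)\ge\varepsilon>0$. (This construction of $D$ follows the existence proof of Gale, Kuhn, and Tucker.) Since $T$ is the closed cone generated by its pairs with $y\in Q$, it is determined by (5).

## 3. Convexity

In this section $F$ is any independent valuation, and no technology is given. We first study $F$ on planes. Fix $D$, $r\in\mathbb R^q$, and $c\in\mathbb R^p$, and put
$$U(a,b,m)=F(D+ahr'+bcj'+mcr'),\qquad U(a,b)=U(a,b,0).$$
Expansion gives two identities:
$$U(a-mt,b,m)-tb=F\big(D+ahr'+(c-th)(bj+mr)'\big), \tag{6}$$
$$U(a,b-ms,m)-sa=F\big(D+bcj'+(ah+mc)(r-sj)'\big). \tag{7}$$
Thus Lemma 2 applies to (6) as a function of $(b,m)$, and to (7) as a function of $(a,m)$. Our method is to follow level curves out to some $m$, change the slope $t$ or $s$, and follow level curves back.

LEMMA 4: *If $U(\cdot,b_0)$ is affine with slope $s_0$ for one $b_0$, then $U(\cdot,b)$ is affine with slope $s_0$ for every $b$. The same holds with $a$ and $b$ exchanged.*

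PROOF: Suppose that $U(a,b)-sa$ has a fall in $a$, where $s<s_0$. Choose $s_1$ with $s<s_1<s_0$, and then $m$ with $b-ms=b_0-ms_1$. By (7), $U(a,b-ms,m)-sa$ has a fall. So does $U(a,b_0-ms_1,m)-s_1a$, since $s_1>s$. By (7) again, so does $U(a,b_0)-s_1a$, which is false.

Hence all chords of $U(\cdot,b)$ have slope at least $s_0$. Reversing the inequalities shows that they have slope at most $s_0$. The second assertion follows in the same way from (6).

Write $W_{a,t}(b)=U(a,b)-tb$. A compact interval is a *well* for $(a,t)$ if the minimum of $W_{a,t}$ on it is less than both end values. The smaller of the two differences is its *depth*. A *hump*, and its *height*, are defined in the same way from the maximum.

LEMMA 5: *Let $I$ be a well and $I^*$ a hump for $(a_0,t_0)$. For $a$ near $a_0$, the leftmost minimizer of $W_{a,t_0}$ on $I$ and the leftmost maximizer on $I^*$ do not depend on $a$. The minimum and the maximum are affine functions of $a$ with the same slope.*

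PROOF: Work in an open rectangle about $(a_0,t_0)$ on which $I$ remains a well and $I^*$ a hump. Define the Lipschitz functions
$$f(a,t)=\min_I W_{a,t},\qquad g(a,t)=\max_{I^*}W_{a,t}.$$

Fix $(a,t)$ in the rectangle, and let $W(b,\mu)=U(a-\mu t,b,\mu)-tb$. Starting at $\mu=0$, draw level curves of $W$ through the two ends of $I$ and through a minimizer in $I$. The last curve, $\beta(\mu)$, stays strictly between the other two. Now fix $m$ and put
$$\widetilde W(b,\mu)=U\big(a+m\tau-\mu(t+\tau),b,\mu\big)-(t+\tau)b .$$
This is again a function of the form (6), and
$$\widetilde W(b,m)=W(b,m)-\tau b,\qquad \widetilde W(b,0)=W_{a+m\tau,\,t+\tau}(b).$$
A level curve of $\widetilde W$ through $(\beta(m),m)$ carries the value $f(a,t)-\tau\beta(m)$. When $|\tau|$ is small, $\widetilde W$ exceeds that value on the two outer curves, for all $\mu$ between $0$ and $m$. So the new curve cannot cross them, and it reaches $\mu=0$ inside $I$. Therefore, for small $|\tau|$,
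$$f(a+m\tau,t+\tau)\le f(a,t)-\tau\beta(m). \tag{8}$$
In the same way, if $\gamma$ is a level curve of $W$ through a maximizer in $I^*$, then
$$g(a+m\tau,t+\tau)\ge g(a,t)-\tau\gamma(m). \tag{9}$$

A continuous function of one variable that has a local affine upper support at every point is concave. So (8) makes $f$ concave on every segment along which $t$ varies, and hence, by continuity, on the rectangle. By (9), $g$ is convex.

Let $\delta=g-f$. Where $\delta$ is differentiable, (8) and (9) give
$$m\delta_a+\delta_t=\beta(m)-\gamma(m)\quad\text{for every } m .$$
If $\delta\ne0$ at the point, the two curves carry different values and never meet. The left side then has no zero in $m$, so $\delta_a=0$. The gradient of a Lipschitz function also vanishes almost everywhere on its zero set. Hence $\delta_a=0$ almost everywhere, and $\delta$ depends on $t$ alone.

It follows that $f$ is both concave and convex in $a$. Every mollification of $f$ is concave with $f_{aa}=0$, and so has $f_{at}=0$. Thus, for a constant $s$,
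$$f=sa+f_0(t),\qquad g=sa+g_0(t).$$
The leftmost minimizer is minus the left derivative of $f$ in $t$. The leftmost maximizer is minus the right derivative of $g$ in $t$. Neither depends on $a$, and the lemma is proved.

LEMMA 6: *If $U(a_0,\cdot)$ is neither convex nor concave for some $a_0$, then $U(\cdot,b)$ is affine for every $b$.*

PROOF: The values of $t$ for which $(a_0,t)$ has a well form a nonempty open set. So do those for which it has a hump. The union of these sets consists of the $t$ for which $W_{a_0,t}$ is not monotone. This is the open interval between the infimum and the supremum of the chord slopes of $U(a_0,\cdot)$. Since an interval is connected, the two open sets overlap.

At most two values of $t$ make $W_{a_0,t}$ bounded on a half-line. Fix any other $t$ in the overlap, and write $W_a$ for $W_{a,t}$. With $L>\max|r_k|$ we have $|W_a-W_{a_1}|\le L|a-a_1|$. So every $W_a$ is unbounded on every half-line.

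Call $\beta$ a *$d$-bottom* at $a$ if it is the leftmost minimizer of $W_a$ in some well of depth at least $d$. Define a *$d$-top* likewise from humps. For some $d>0$ there are a $d$-bottom $\beta$ and a $d$-top $\gamma$ at $a_0$. We shall show that they remain so on the interval
$$|a-a_0|<d/(2L), \tag{10}$$
and that $U(\cdot,\beta)$ is affine there.

Every well of depth at least $d$ at $a_0$ remains a well throughout (10), and the same is true of humps. There is at least one of each. Lemma 5 therefore shows that their leftmost extremizers stay fixed on (10), and that their extreme values are affine in $a$ with one common slope. In particular, $U(\cdot,\beta)$ is affine on (10).

It remains to preserve the depth. Take a well that exhibits $\beta$ as a $d$-bottom at $a_0$. Move each of its ends outward until $W_{a_0}$ first equals $W_{a_0}(\beta)$ or is at least $W_{a_0}(\beta)+2d$. Unboundedness ensures that one of these events occurs.

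- In the second case, keep the point reached as the new end. Its value exceeds $W_a(\beta)$ by at least $d$ throughout (10).
- In the first case, the interval between that point and $\beta$ is a hump of height at least $d$. Take its leftmost maximizer as the new end. By the common slope, the excess of its value over $W_a(\beta)$ is constant on (10), and so is at least $d$.

The point $\beta$ is the leftmost minimizer in the new well at $a_0$, and hence throughout (10). So it remains a $d$-bottom. The same argument applies to $\gamma$.

The length of (10) does not depend on $a_0$. Repetition on overlapping intervals shows that $U(\cdot,\beta)$ is affine on the whole line, and Lemma 4 finishes the proof.

LEMMA 7: *Suppose that none of the functions $U(\cdot,b)$ and $U(a,\cdot)$ is affine. Then $U(a,b)$ is concave in $a$ and convex in $b$, or else convex in $a$ and concave in $b$.*

PROOF: By Lemma 6, each $U(a,\cdot)$ is convex or concave, and by hypothesis it is not both. Each alternative holds on a closed set of $a$, so one of them holds for all $a$. Suppose that it is convexity. The other case is obtained by exchanging infima and suprema below.

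Let $\kappa(a,t)=\inf_b W_{a,t}(b)$, so that $U(a,b)=\sup_t[\kappa(a,t)+tb]$. By (6) and Lemma 2,
$$\kappa(a+mt,t)=\inf_b\,[U(a,b,m)-tb],$$
which is concave in $t$. Any two points $(a_1,t_1)$ and $(a_2,t_2)$ with $t_1\ne t_2$ lie on a line of this kind. Consequently
$$U\big(\tfrac12(a_1+a_2),b\big)\ge\tfrac12[\kappa(a_1,t_1)+t_1b]+\tfrac12[\kappa(a_2,t_2)+t_2b].$$
Since $U(a_1,\cdot)$ is not affine, the concave function $\kappa(a_1,\cdot)$ is finite on an interval of positive length. The restriction $t_1\neq t_2$ therefore does not change the supremum of the right side, which is $\frac12U(a_1,b)+\frac12U(a_2,b)$. So $U$ is concave in $a$.

THEOREM 2: *Let $F$ be an independent valuation with both players active. Then either $F(D+hr'+cj')$ is concave in $r$ and convex in $c$ for every $D$, or it is convex in $r$ and concave in $c$ for every $D$.*

PROOF: Fix $D$, and call the function $\Omega(r,c)$. Say that a line in $r$-space is *flat* if $\Omega(\cdot,c)$ is affine on it. By Lemma 4, this does not depend on $c$. Define flat lines in $c$-space in the same way. By Lemma 3, each space contains a line that is not flat.

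Let $\ell$ be a nonflat line in $r$-space. Pair it with a nonflat line in $c$-space, and let $c_0$ be a point of the latter. By Lemma 7, $\Omega(\cdot,c_0)$ is convex or concave on $\ell$. This type is the same at any other point $c$. Indeed, if the line through $c_0$ and $c$ is not flat, Lemma 7 applies. If it is flat, Lemma 4 shows that $\Omega(\cdot,c)-\Omega(\cdot,c_0)$ is constant on $\ell$.

Thus every nonflat line in either space has a definite type. By Lemma 7, any two such lines from different spaces have opposite types. This proves one of the two alternatives for the given $D$.

Each alternative holds on a closed set of matrices $D$, and Lemma 3 shows that the two sets are disjoint. Since the space of matrices is connected, one of them is empty.

## 4. The Converse of Duality

THEOREM 3 (converse theorem): *For a valuation $F$, with feasible set $K$ and frontier $S$, the following statements are equivalent.*

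(a) *Every matrix $X$ has a nearest point $D$ in $S$ such that $X-D$ has rank at most one.*

(b) *$F$ is independent.*

(c) *Either a player is passive, or one of the sets $K$ and $\{D':D\in K\}$ equals $K(T)$ for a technology $T$.*

*When these statements hold and both players are active, exactly one of the two sets has this form, and $T$ is unique. After transposing if necessary, $S$ is the solution set of Problems 1 and 2, and $F$ is the minimax value (4).*

PROOF: Assume (a), and let $M=\nabla\psi(D)$ be a marginal matrix. By a translation along $J$ we may suppose that $D\in S$. If $F-\psi$ has a local minimum at $D$, then $\psi\le\psi(D)$ on $S$ near $D$. Since $M\neq0$ and $\psi$ is $C^2$, a small ball with center $D+\varepsilon M$ and radius $\varepsilon|M|$ meets $S$ only at $D$. So $M$ has rank one. For a local maximum, use the center $D-\varepsilon M$. This proves (b).

Assume (b), with both players active. By Theorem 2 we may suppose, after transposing, that $F(D+hr'+cj')$ is concave in $r$ and convex in $c$. For $y\in Q$ define
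$$\rho(y,z)=\sup\{F(X):Xy=z\}.$$
We claim that, for every $D$,
$$\rho(y,Dy)=\sup_r\,[F(D+hr')-y'r]. \tag{11}$$
The right side equals $\sigma(D)=\sup\{F(D+hk'):y'k=0\}$, and so lies between $F(D)$ and $\rho(y,Dy)$. Let $y'k=y'k_1=0$ and $x\in\mathbb R^p$. By Lemma 2, there is an $a$ such that
$$F(D+hk'+xk_1'+ahk_1')=F(D+hk').$$
Hence $\sigma(D+xk_1')\ge\sigma(D)$, and the same inequality with $-x$ gives equality. It follows that $\sigma$ is constant on $\{X:Xy=Dy\}$. Thus $\sigma(D)\ge F(X)$ for all such $X$, which proves (11).

The concave function $r\mapsto F(D+hr')$ has a supergradient $y$ at $0$, and $y\in Q$ because $F$ is a valuation. For this $y$, the right side of (11) is $F(D)$. Therefore
$$F(D)=\min_{y\in Q}\rho(y,Dy). \tag{12}$$
Taking $D=zj'$ in (11), we also have
$$\rho(y,z)=\sup_r\,[F(hr'+zj')-y'r]. \tag{13}$$
So $\rho$ is jointly convex and lower semicontinuous. It is nondecreasing in $z$, and $\rho(y,z+\lambda h)=\rho(y,z)+\lambda$.

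The set $\{(y,z):y\in Q,\ \rho(y,z)\le0\}$ is thus closed and convex, and it is nonempty by (12). Let $T$ be the closed cone that it generates. The pairs of $T$ with $y\in Q$ are the points of this set, and the pairs with $y=0$ are its recession directions. These include $(0,z)$ for $z\le0$ and exclude $(0,h)$. So $T$ is a technology, and (12) says that $K=K(T)$. This proves (c).

Assume (c), and let $D$ be a point of $S$ nearest to $X\notin S$. Suppose that $K=K(T)$. If $F(X)>0$, then $D$ is also a nearest point of $K$. By (1), $K$ contains an affine space $\{Z:Zy=Dy\}$. The difference $X-D$ is orthogonal to this space, and so has the form $xy'$. If $F(X)<0$, use instead the space $\{Z:Z'v=D'v\}$ given by (2), which lies in $\{F\ge0\}$. The transposed case is the same. If a player is passive, $S$ itself contains an affine space of one of these two kinds through $D$. This proves (a).

Finally, if $K=K(T)$, the two expressions in (4) show that $F(D+hr')$ is concave in $r$ and $F(D+cj')$ is convex in $c$. If the transposed set also came from a technology, these functions would be affine, and both players would be passive by Lemma 3. The remaining assertions are contained in Theorem 1.

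*Remarks:* The exception for a passive player is necessary. If $G$ is any valuation of one-column matrices, however far from convex or concave, then $G(Dy_0)$ is independent. For the "vector" problem, therefore, the rank condition says nothing. The converse appears only with the matrix problem.

It is also necessary to test from both sides. For $p,q\ge2$ the valuation $\max D_{ik}$ has a product gradient almost everywhere, and every test function that touches it from above has a product gradient. Both players are active, yet the valuation is convex in all directions.

That (c) implies (a) and (b) is essentially known. Compare the marginal value theorem of Mills [1956], and the extension of the Eckart–Young theorem to convex processes by Lewis [1999]. The new assertion is that (a) or (b) implies (c). The nearest geometric precedent that I know is in Gelfand, Kapranov, and Zelevinsky [1994, Chapter 4]. There, irreducible complex algebraic hypersurfaces of a Grassmannian with conormals of rank one are described as families of subspaces tangent to a variety; convexity plays no part. In analytic terms, $U$ solves $U_m=U_aU_b$ in the viscosity sense in both directions of the time $m$. The regularity of such reversible solutions of Hamilton–Jacobi equations was studied by Barron, Cannarsa, Jensen, and Sinestrari [1999].

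## 5. Linear Technologies

A function of two vectors is *bi-affine* if it is affine in each when the other is fixed.

THEOREM 4: *Let $F$ be the valuation of a technology $T$. Then $T$ has the form (3) if, and only if, there are finitely many bi-affine functions such that $\Omega(r,z)=F(hr'+zj')$ equals one of them at each point.*

PROOF: We have
$$\Omega(r,z)=\min\{r'y+\mu:\ y\in Q,\ (y,z-\mu h)\in T\}.$$
If $T$ has the form (3), it is polyhedral. This is then a linear program with a fixed constraint matrix, with $r$ in the objective and $z$ on the right side. Its minimum is attained at a vertex, and each of the finitely many bases gives a bi-affine expression for the objective.

Conversely, let the bi-affine functions be $y_k(z)'r+\alpha_k(z)$. Let $I(z)$ be the set of indices $k$ whose function is at least $\Omega(r,z)$ for all $r$. The concave function $\Omega(\cdot,z)$ is the minimum of these functions, because every piece that agrees with it on an open set is among them. Formula (13) applies, since its derivation used only independence. It shows that $\rho(\cdot,z)$ is the lower convex envelope of the points $(y_k(z),\alpha_k(z))$, $k\in I(z)$. The domain of this envelope is a polytope $Y$, which does not depend on $z$ because $\Omega$ is Lipschitz.

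Each set $\{z:k\in I(z)\}$ is closed, so $I(z)$ is locally constant on a dense open set. Take $z$ in that set. Take $y$ in the relative interior of a cell of full dimension in $Y$ on which $\rho(\cdot,z)$ is affine, the cell being maximal with this property. Let $\ell$ be an affine function on $(\operatorname{aff}Y)\times\mathbb R^p$ that supports the convex function $\rho$ at $(y,z)$. It agrees with $\rho(\cdot,z)$ on the whole cell. For each index $k$ that gives a vertex of the graph over the cell, and all $\tilde z$ near $z$,
$$\ell(y_k(\tilde z),\tilde z)\le\rho(y_k(\tilde z),\tilde z)\le\alpha_k(\tilde z),$$
with equality at $\tilde z=z$. The outer expressions are affine in $\tilde z$, so they are identical.

The vertices affinely span $\operatorname{aff}Y$, and continue to do so for $\tilde z$ near $z$. Hence these identities determine $\ell$ from the set of indices involved, and only finitely many functions $\ell$ occur. Their maximum equals $\rho$ on a dense subset of $Y\times\mathbb R^p$. Since $\rho$ is convex and lower semicontinuous, it equals $\rho$ on all of that set.

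By (5), $T$ is the closed cone generated by $\{\rho\le0\}$, and so is polyhedral. Write it as $\{(y,z):y\ge0,\ Ez\le By\}$. Since outputs may be lowered in $T$, this is (3) with $A=[E\ \ {-E}]$ and $C=[I\ \ {-I}]$, where $I$ now denotes the identity matrix.

## 6. Valuations and Games

The value of a matrix game has been characterized by Vilkas [1963], Tijs [1981], Hart, Modica, and Schmeidler [1994], and Norde and Voorneveld [2004]. Optimal strategies have been characterized by Brandl and Brandt [2019]. Those systems contain an axiom of dominance or rational choice, and they compare games of different sizes. The two theorems below use neither. It is also known that every valuation has a minimax representation in which the players control arbitrary lotteries over the elements of $D$ [Akian, Gaubert, and Hochart, 2018]. In (4), by contrast, one player mixes the rows and the other mixes the columns.

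THEOREM 5: *Let mixed strategies $v(D)\in P$ and $y(D)\in Q$ depend continuously on the matrix $D$, neither being constant. Suppose that*
$$\oint v(D)'\,(dD)\,y(D)=0$$
*around every closed polygon. Then, after exchanging the players if necessary, there is a technology such that $(y(D),v(D))$ is a saddle point of $v'Dy-\varphi(y,v)$ for every $D$.*

PROOF: Integration gives a $C^1$ function $F$ with gradient $v(D)y(D)'$. It is an independent valuation. A passive player would have a constant strategy, so both players are active, and Theorem 3 gives (4).

Let $\bar y$ and $\bar v$ satisfy (1) and (2) for $D-F(D)J$. By the proof of (4), they form a saddle point. Also, $D$ maximizes $F$ on $\{X:X\bar y=D\bar y\}$ and minimizes $F$ on $\{X:X'\bar v=D'\bar v\}$. The gradient is orthogonal to both spaces, so $y(D)=\bar y$ and $v(D)=\bar v$.

*Remark:* For a single decision maker, integrability yields a potential, but a separate condition of convexity is needed to conclude that anything is being optimized. Compare Hofbauer and Sandholm [2002]. With two active players that condition holds automatically, with opposite signs for the two.

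THEOREM 6: *Let $F$ be an independent valuation with both players active, and suppose that $F(\lambda D)=\lambda F(D)$ for $\lambda>0$. Then, after exchanging the players if necessary,*
$$F(D)=\min_{y\in Y}\max_{v\in V}v'Dy$$
*for compact convex sets $Y\subset Q$ and $V\subset P$. If every pure strategy occurs as a factor of some marginal matrix, then $F(D)$ is the ordinary value of the game $D$.*

PROOF: By Theorem 3 we may take $K=K(T)$. Since $K$ is a cone, (5) shows that a pair $(y,z)\in T$ with $y\in Q$ stays in $T$ when $z$ is multiplied by $\lambda>0$. Passing to the limits in $\lambda$ gives $(y,0)\in T$ and $(0,z)\in T$. Conversely, the sum of two such pairs lies in $T$. So (4) takes the stated form, with
$$Y=\{y\in Q:(y,0)\in T\},\qquad V=\{v\in P: v'z\le0\text{ whenever }(0,z)\in T\}.$$

The difference $F(D+cj')-F(D)$ lies between $\min_Vv'c$ and $\max_Vv'c$. Hence the row factor of every marginal matrix lies in $V$. Likewise the column factor lies in $Y$. If all pure strategies occur as factors, then $V=P$ and $Y=Q$.

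## 7. Problems with More Than Two Players

Now let $D$ be an array with $n$ indices, one for each of $n$ players. Valuations and marginal arrays are defined as before. A valuation is *independent* if every marginal array is a product of $n$ probability vectors. A player is *passive* if the valuation is unchanged when the array is averaged over that player's index with some fixed probability vector.

THEOREM 7: *An independent valuation has at most two active players. If it has two, then it is a minimax value (4), with one of them maximizing and the other minimizing, of the matrix obtained by averaging over the passive players.*

PROOF: Suppose that at least two players are active, and let $i$ be one of them. Regard the array as a matrix whose rows are indexed by player $i$ and whose columns are indexed by all the others jointly. This gives an independent valuation of matrices, with an active row player.

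Its column player is active too. Otherwise $F$ would be affine on the arrays that depend only on the index of another active player $k$. Lemma 3, applied with $k$ as the row player, would then make $k$ passive.

By Theorem 2, there are now two possibilities. In the first, $F$ is convex along all arrays that depend only on the index of $i$, and concave along all arrays that do not depend on it. We then call $i$ a maximizer. In the second, the signs are reversed, and we call $i$ a minimizer.

If two active players $i$ and $k$ were both maximizers, $F$ would be both convex and concave along the arrays that depend only on the index of $k$. By Lemma 3, $k$ would be passive. Two minimizers are excluded in the same way. So there are exactly two active players.

Averaging over the passive players, one at a time, leaves $F$ unchanged. The restriction of $F$ to arrays that depend only on the two active indices is independent by Lemma 1, and both its players are active by Lemma 3. Theorem 3 now gives the conclusion.
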